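# Separability and the Speed of Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubeck, Munos and Stoltz proved that the simple regret can be driven to zero for all continuous mean-payoff functions on a metric space exactly when the space is separable. We determine how far this theorem extends, both to other spaces and to rates. We compare the recommended arm with the worst arm of an unknown target set, and bound the probability of losing $\varepsilon$ uniformly over the environments. For finitely many arms and any family of targets with two disjoint members, we find the optimal budget up to universal constants. For compact Hausdorff spaces, with the open sets as targets, we deduce that the error probability can be made exponentially small if and only if the space is separable. Every explorable compact Hausdorff space admits the rate $\exp(-cn/\ln^2 n)$. This rate is optimal on the cube $\{0,1\}^\kappa$ when $\kappa$ exceeds the continuum, and every sufficiently regular intermediate rate is optimal on some compact space. The equivalence with separability fails without the uniformity over environments.

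## 1. Introduction

A forecaster with more arms than it can try must decide which arms to examine and how to divide its budget among them. In the pure exploration model of Bubeck, Munos and Stoltz [1], it pulls $n$ arms and is judged only on the arm that it then recommends. With finitely many arms, the probability of a bad recommendation can be made exponentially small. On a metric space, Theorem 4 of [1] says that all continuous environments can be explored if and only if the space is separable. Its proof gives an error probability of order $e^{-c\sqrt n}$.

That theorem gives no optimal rate, and it covers only metric spaces, although the model allows any topology. These two gaps are related. The forecaster of [1] uses separability only to obtain a probability distribution with full support. The two properties are equivalent for metric spaces but not in general. We show that, on compact Hausdorff spaces, each has its own statistical meaning. A distribution with full support is what makes exploration possible, and separability is what makes it exponentially fast in the following sense.

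A *target* is a set $U$ of arms, and the forecaster fails against $U$ if its recommendation is at least $\varepsilon$ worse than every arm of $U$. It knows a family of possible targets and must rarely fail against each of them, whatever the environment. For instance, when tuning $d$ binary options, one may want to match the payoff that is guaranteed by setting two of the options well. When the targets are the open sets and the payoff is continuous, this criterion controls the usual simple regret.

The closest earlier work concerns quantiles of a pool of arms [2, 3, 4, 5]. For arms drawn independently from a reservoir, Grossman and Moshkovitz [2] proposed an algorithm with error probability $\exp(-cn/\ln^2 n)$. Gong and Sellke [3] established this rate with its optimal constant. Their lower bound lets the observed performance of each arm degrade slowly, and we borrow this idea. It remains to handle arbitrary targets, where pulling one arm may be informative about others and where the answer depends on how the targets intersect.

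For general function classes, Hanneke and Wang [6] characterize learnability by a maximin volume $\gamma$. Their upper bound is quadratic in $\ln(1/\delta)$, and they show that $\gamma$ does not determine the budget. Kleinberg and Slivkins [7] give topological dichotomies for the cumulative regret with Lipschitz payoffs. To our knowledge, neither the budget for an arbitrary family of targets nor a characterization of separability by rates was known.

### Contents and structure of the paper

Section 2 defines a combinatorial parameter $L_\delta$ of a family of targets. Our first main contribution (Theorem 1, Section 3) is a lower bound: from any reliable forecaster one can extract a short list of arms that is dense in each target with high probability. Section 4 gives a matching forecaster. Section 5 concludes that the optimal budget is of order $L_\delta^2\varepsilon^{-2}\ln(1/\delta)$, provided that two targets are disjoint.

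Section 6 contains our second main contribution. It characterizes the attainable speeds on every compact Hausdorff space, derives the equivalence with separability, and constructs spaces with prescribed optimal speeds. It ends with what changes when the bounds may depend on the environment.

## 2. Problem setup, notation

Until Section 6 the set of arms $\mathcal X$ is finite, unless stated otherwise. An environment assigns to each arm $x$ a reward distribution on $[0,1]$ with mean $\mu(x)$. A forecaster with budget $n$ pulls arms $I_1,\dots,I_n$, chosen from past rewards and an auxiliary random seed, and recommends an arm $J_n$. We write $T_x$ for the number of pulls of $x$.

A target is a nonempty set $U\subseteq\mathcal X$. The regret against $U$ and the worst-case error probability are
$$
r_n(U)=\inf_{x\in U}\mu(x)-\mu(J_n),\qquad e_n(U,\varepsilon)=\sup_{\text{environments}}\mathbb P\{r_n(U)\ge\varepsilon\}.
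$$
For a family $\mathcal U$ of targets, $n^*(\mathcal U,\varepsilon,\delta)$ is the smallest budget with which a single forecaster ensures $e_n(U,\varepsilon)\le\delta$ for all $U\in\mathcal U$.

**Definition 1.** Let $L\ge2$ be an integer. An *$(L,\delta)$-shortlist* for $\mathcal U$ is a random probability distribution $\Lambda$, supported on at most $2^L$ arms, such that
$$
\mathbb P\{\Lambda(U)<L^{-2}\}\le\delta\qquad\text{for every }U\in\mathcal U.
$$
The smallest $L$ for which one exists is denoted by $L_\delta(\mathcal U)$.

This definition involves no rewards. The parameter cannot increase when $\delta$ increases or when the targets are enlarged.

**Lemma 1.**

(a) An $(L,\delta)$-shortlist yields a $(2L,\delta^4)$-shortlist.

(b) If a distribution gives mass at least $p$ to $U$, then the empirical distribution of $N\ge 8\ln(1/\delta)/p$ independent draws from it gives mass at least $p/2$ to $U$, with probability at least $1-\delta$.

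(c) If $\delta|\mathcal U|<1$, some realization of an $(L,\delta)$-shortlist gives mass at least $L^{-2}$ to all targets. In particular, a set of at most $2^L$ arms meets all targets.

*Proof.* For (a), average four independent copies and note that $4\cdot2^L\le2^{2L}$. Part (b) is the multiplicative Chernoff bound, and (c) is a union bound. ∎

## 3. The smaller the error probability, the shorter the list

The lower bound uses few environments. Given $\varepsilon\in(0,1/4]$ and a forecaster, let $b(U)$ be the supremum of $\mathbb P\{\mu(J_n)=1/2-\varepsilon\}$ over the Bernoulli environments whose means lie in $[1/2-\varepsilon,1/2]$ and equal $1/2$ on $U$. Thus $b(U)\le e_n(U,\varepsilon)$.

**Theorem 1 (Main lower bound).** Fix a forecaster with budget $n$, a number $\varepsilon\in(0,1/4]$ and an integer $L\ge2$. There is a random distribution $\Lambda$, supported on at most $2^L$ arms, such that for every target $U$,
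$$
\mathbb P\{\Lambda(U)<L^{-2}\}\le\sqrt{b(U)}\;e^{\Gamma},\qquad\text{where }\ \Gamma=\frac{60\,n\varepsilon^2}{L^2}+3\cdot2^L\ln L .
$$

The same $\Lambda$ serves all targets, and the number of arms does not appear. These two facts will allow us to pass to infinite spaces.

**Corollary 1.** Let $\varepsilon\le1/4$ and $\delta\le1/16$. If a forecaster with budget $n$ has $b(U)\le\delta$ for all $U\in\mathcal U$, then
$$
L_\delta(\mathcal U)\le14+154\sqrt{n\varepsilon^2/\ln(1/\delta)} .
$$

Both proofs use a standard kind of change of measure.

**Lemma 2.** Let $Q$ be the law of the game when the reward of round $t$ is Bernoulli with a parameter $\theta_t\in[1/4,1/2]$ determined by the past and by $I_t$. Let $\mu$ be a Bernoulli environment with means in $[1/4,1/2]$, and put $V_\mu=3\sum_{t\le n}(\theta_t-\mu(I_t))^2$. For every event $B$,
$$
\mathbb E_Q\big[\mathbf 1_Be^{-V_\mu}\big]\le\sqrt{\mathbb P_\mu(B)} .
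$$

*Proof.* The ratio $\mathcal R=dQ/d\mathbb P_\mu$ has one factor per round. With $m=\mu(I_t)$, the conditional $Q$-expectation of factor $t$ is
$$
1+\frac{(\theta_t-m)^2}{m(1-m)}\le e^{6(\theta_t-m)^2}.
$$
Hence $\mathbb E_Q[\mathcal Re^{-2V_\mu}]\le1$. Apply the Cauchy–Schwarz inequality to $\mathbf 1_B\mathcal R^{-1/2}$ and $\mathcal R^{1/2}e^{-V_\mu}$. ∎

*Proof of Theorem 1.* The idea is to run the forecaster on arms that wear out as they are pulled, and to list the arms that it pulls heavily. If few of these heavy pulls fall in $U$, the observations are also plausible in a true environment where $U$ is good and the recommendation is bad.

**Step 1** defines the list. For $0\le t\le n$, let $\ell(t)$ be the smallest integer $j\ge0$ with $t\le n2^{j-L}$. Under $Q$, the $t$-th pull of any given arm returns a Bernoulli reward with parameter $1/2-\varepsilon\ell(t)/L$.

Call $x$ *heavy* if $T_x>n2^{-L}$, and *light* otherwise. There are fewer than $2^L$ heavy arms. Let $\Lambda$ put mass $T_x/(2n)$ on each heavy arm and add the remaining mass, which is at least $1/2$, to $J_n$. The law of $\Lambda$ is taken under $Q$ and does not involve $U$.

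Fix $U$ and let $A=\{\Lambda(U)<L^{-2}\}$. On $A$,
$$
J_n\notin U\qquad\text{and}\qquad\sum_{x\in U\text{ heavy}}T_x\le 2n/L^2. \tag{1}
$$

**Step 2** draws an environment, independently of the game under $Q$. Put $k_x=0$ on $U$. Outside $U$, let the $k_x$ be independent, equal to each of $1,\dots,L$ with probability $L^{-3}$, and equal to $0$ otherwise. Set $\mu(x)=1/2-\varepsilon k_x/L$, and write $\mathbb E_k$ for the expectation over these variables. Lemma 2 and Fubini's theorem give
$$
\mathbb E_Q\,\mathbb E_k\big[\mathbf 1_{\{k_{J_n}=L\}}e^{-V_\mu}\big]\le\mathbb E_k\sqrt{\mathbb P_\mu\{k_{J_n}=L\}} . \tag{2}
$$

**Step 3** splits the cost over the arms. We have $V_\mu=\sum_xv_x(k_x)$, where
$$
v_x(k)=\frac{3\varepsilon^2}{L^2}\sum_{t=1}^{T_x}(k-\ell(t))^2\le3\varepsilon^2T_x .
$$
At most $n2^{j-L}$ positive integers $t$ have $\ell(t)=j$, and $\sum_{i\ge0}i^22^{-i}=6$. Therefore
$$
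v_x(k)\le18\,n2^{k-L}\varepsilon^2/L^2\qquad\text{whenever }k\ge\ell(T_x). \tag{3}
$$

**Step 4** bounds the inner expectation in (2), for a fixed history in $A$. It is a product with one factor per arm, and there are four cases.

- For $x=J_n$, inequality (3) with $k=L$ shows that the factor is at least $L^{-3}\exp(-18n\varepsilon^2/L^2)$.
- For any other heavy $x\notin U$, keep only the term $k_x=\ell(T_x)$. Since $n2^{\ell(T_x)-L}<2T_x$, the factor is at least $L^{-3}\exp(-36T_x\varepsilon^2/L^2)$.
- For any other light $x\notin U$, we have $v_x(0)=0$, and $k_x\ne0$ has probability $L^{-2}$. By Jensen's inequality the factor is at least $\exp(-3T_x\varepsilon^2/L^2)$.
- For $x\in U$, the factor equals $1$ if $x$ is light and is at least $\exp(-3\varepsilon^2T_x)$ if $x$ is heavy. By (1), these factors have product at least $\exp(-6n\varepsilon^2/L^2)$.

**Step 5** collects the factors. The term $L^{-3}$ occurs at most $2^L$ times and $\sum_xT_x=n$, so the product is at least $e^{-\Gamma}$. By (2),
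$$
Q(A)\,e^{-\Gamma}\le\mathbb E_k\sqrt{\mathbb P_\mu\{k_{J_n}=L\}} , \tag{4}
$$
and the right-hand side is at most $\sqrt{b(U)}$. ∎

**Remark 1.** Inequality (4) also holds for $U=\emptyset$, in which case $Q(A)=1$. It remains true if, for a fixed $g:\mathcal X\to[1/4,1/2]$, the parameters of each arm $x$ under both $Q$ and $\mu$ are replaced by their minimum with $g(x)$. Indeed, this replacement can only decrease $V_\mu$.

*Proof of Corollary 1.* Put $u=\ln(1/\delta)$ and $L=\max\{2,\lceil22\sqrt{n\varepsilon^2/u}\,\rceil\}$, so that $60n\varepsilon^2/L^2\le u/8$. It suffices to prove that $L_\delta(\mathcal U)\le7L$.

If $u\ge24\cdot2^L\ln L$, then $\Gamma\le u/4$. Theorem 1 gives an $(L,\delta^{1/4})$-shortlist, and Lemma 1(a) concludes.

Otherwise, let $Q_0$ be the law of the game when all rewards are Bernoulli with parameter $1/2-\varepsilon$. Let $\Lambda_0$ put mass $T_x/(2n)$ on every arm and an additional $1/2$ on $J_n$. Apply Lemma 2 to the environment equal to $1/2$ on $U$ and to $1/2-\varepsilon$ elsewhere:
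$$
\mathbb E_{Q_0}\Big[\mathbf 1_{\{J_n\notin U\}}\exp\Big(-3\varepsilon^2\sum_{x\in U}T_x\Big)\Big]\le\sqrt\delta . \tag{5}
$$
It follows that $Q_0\{\Lambda_0(U)<L^{-2}\}\le\sqrt\delta\,e^{6n\varepsilon^2/L^2}\le\delta^{1/4}\le1/2$. The mean of $\Lambda_0$ thus gives mass at least $1/(2L^2)$ to every target. Apply Lemma 1(b) with
$$
N=\lceil16L^2u\rceil\le384L^22^L\ln L+1\le2^{7L}.
$$
The result is a $(7L,\delta)$-shortlist. ∎

## 4. Upper bounds on the error probability

In this section $\mathcal X$ may be any measurable space. We turn a shortlist into a forecaster by sequential halving [8, 9]. Following a quantile through the stages of halving is an idea found in [5], and the squared logarithm is the one of [2, 3]. We give a full proof because we need a finite-budget bound that is uniform over environments.

Take a list of $M=2^S$ arms, with $S\ge1$ and repetitions allowed, and a budget $n\ge8M$. At stage $j=0,\dots,S-1$, there remain $M_j=M2^{-j}$ entries. Each is pulled
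$$
t_j=\lfloor nw_j/M_j\rfloor\ \text{ times},\qquad\text{where }\ w_j=\frac1{2S}+\frac18\Big(\frac34\Big)^j .
$$
The half with the largest averages in that stage is kept, and the last survivor is recommended. Since $\sum_jw_j\le1$, the budget is respected.

**Proposition 1 (Halving).** If at least $m\ge1$ entries belong to $U$, then for every $u>0$, with probability at least $1-e^{-u}$,
$$
r_n(U)\le190\sqrt{M/n}+34\sqrt{(M/m+S^2)\,u/n}.
$$

*Proof.* Put $\beta_j=\min\{m(3/4)^j,M_j/2\}$ and $m_j=\lceil\beta_j\rceil$. Let $Z_j$ be the $m_j$-th largest mean among the $M_j$ remaining entries. Then $Z_0\ge\inf_U\mu$ and $Z_S=\mu(J_n)$.

Condition on the stages before $j$, and suppose that $Z_{j+1}<Z_j-2a$ for some $a>0$. Fewer than $\beta_{j+1}$ survivors then have mean at least $Z_j-2a$. Since $\beta_{j+1}\le\min\{3m_j/4,M_j/4\}$, at least $m_j/4$ of the best $m_j$ entries were eliminated, and at least $M_j/4$ survivors have mean below $Z_j-2a$.

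Either all these eliminated entries have average at most $Z_j-a$, or all survivors have average above $Z_j-a$. Put $q=16e^{-2t_ja^2}$. By Hoeffding's inequality, independence and a union bound over subsets, the two cases have probabilities at most $q^{m_j/4}$ and $q^{M_j/4}$. The supposed event therefore has probability at most $2q^{m_j/4}$, a bound that is trivial if $q>1$.

Let $\sigma_j^2=8/(m_jt_j)$ and take $2a=\sqrt{12/t_j}+\sigma_jz$ with $z\ge0$. Then $2q^{m_j/4}\le e^{-z^2}$. Thus $\xi_j=(Z_j-Z_{j+1}-\sqrt{12/t_j})^+/\sigma_j$ satisfies, conditionally on the past and for $\alpha\ge0$,
$$
\mathbb Ee^{\alpha\xi_j}\le1+\int_0^\infty\alpha e^{\alpha z-z^2}dz\le e^{\alpha\sqrt\pi+\alpha^2/4}.
$$
A Chernoff bound for $\sum_j\sigma_j\xi_j$ shows that, with probability at least $1-e^{-u}$,
$$
Z_0-Z_S\le\big(\sqrt{12}+\sqrt{8\pi}\big)\sum_jt_j^{-1/2}+\Big(u\sum_j\sigma_j^2\Big)^{1/2}.
$$

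As $nw_j/M_j\ge1$, we have $t_j\ge nw_j/(2M_j)\ge(3/2)^jn/(16M)$. Hence $\sum_jt_j^{-1/2}\le22\sqrt{M/n}$. Also $M_j/\beta_j=\max\{(M/m)(2/3)^j,2\}$, so
$$
\sum_j\sigma_j^2\le\frac{16}n\sum_j\Big(\frac{8M}m\Big(\frac89\Big)^j+4S\Big)\le\frac{1152}n\Big(\frac Mm+S^2\Big).
$$
Substituting these two bounds proves the claim. ∎

**Corollary 2.** There is a universal constant $C$ with the following property. If $\mathcal U$ has an $(L,\delta)$-shortlist, $\delta\le1/16$ and $\varepsilon\le1/4$, then any budget $n\ge CL^2\varepsilon^{-2}\ln(1/\delta)$ suffices to ensure $e_n(U,\varepsilon)\le\delta$ for all $U\in\mathcal U$.

*Proof.* Put $L'=2L$ and $u=4\ln(1/\delta)$. Draw an $(L',e^{-u})$-shortlist $\Lambda$, which exists by Lemma 1(a). Let $M$ be the smaller of $2^{L'+1}$ and the least power of two that is at least $8L'^2u$.

In the first case, give each support point $x$ exactly $\lceil2^{L'}\Lambda(\{x\})\rceil$ entries and fill the rest of the list arbitrarily. In the second case, draw $M$ entries independently from $\Lambda$. Except with probability $2e^{-u}$, at least $M/(2L'^2)$ entries lie in a given target $U$.

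Since $M\le16L'^2u$ and $S\le L'+1$, Proposition 1 gives $r_n(U)=O(L\sqrt{u/n})$, except with total probability $3e^{-u}\le\delta$. This regret is less than $\varepsilon$ when $C$ is large enough. ∎

## 5. Conclusions for finitely many arms: comparison of the bounds, examples

**Theorem 2 (Optimal budget).** Let $\mathcal X$ be finite and let $\mathcal U$ contain two disjoint targets. For $\varepsilon\in(0,1/4]$ and $\delta\in(0,1/16]$,
$$
n^*(\mathcal U,\varepsilon,\delta)\asymp L_\delta(\mathcal U)^2\,\frac{\ln(1/\delta)}{\varepsilon^2},
$$
where $\asymp$ hides only universal constants.

*Proof.* The upper bound is Corollary 2. For the lower bound, one of the two disjoint targets has $Q_0\{J_n\notin U\}\ge1/2$. Then (5) gives $e^{-3n\varepsilon^2}\le2\sqrt\delta\le\delta^{1/4}$, that is, $n\varepsilon^2/\ln(1/\delta)\ge1/12$. This absorbs the additive constant in Corollary 1. ∎

**Example 1 (Two options out of $d$).** Let $\mathcal X=\{0,1\}^d$ with $d\ge16$, and take the targets $U_{ab}=\{x:x_a=1,\ x_b=0\}$ for $a<b$. Put $d'=\min\{d,\lfloor\delta^{-1/2}\rfloor\}$. By Lemma 1(c), some $2^{L_\delta}$ arms distinguish the first $d'$ coordinates from one another, so
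$$
L_\delta\ge\log_2\log_2d'. \tag{6}
$$
Conversely, Lemma 1(b) with $p=1/4$ gives a list of $O(\ln(1/\delta))$ arms. For $\delta<d^{-2}$, one may instead use a realization of the list built for $\delta=d^{-2}$ that serves all targets. Hence
$$
n^*\asymp\varepsilon^{-2}\ln(1/\delta)\,\big(\ln\ln\min\{d,1/\delta\}\big)^2 .
$$

**Example 2 (Covering numbers do not suffice).** Let $\mathcal X$ be the disjoint union of $\{1,\dots,k\}$ and a set $B$ of size $2^{k+1}$. The targets are the sets $\{i\}\cup A$, where $i\le k$ and $A$ is a half of $B$. A list of at most $2^k$ arms misses some half, so Lemma 1(c) gives $L_\delta^2\ge k$ for small $\delta$. In Example 1 with $d=2^k$, we have instead $L_\delta^2\asymp\ln^2k$ for small $\delta$. Yet in both examples one distribution gives constant mass to all targets, and the smallest set meeting all targets has size of order $k$.

## 6. The speed of exploration for continuous-armed bandits

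### 6.1. Description of the model

Now $\mathcal X$ is a topological space with its Borel sets. Environments are Markov kernels with a continuous mean-payoff function $\mu$, and the supremum defining $e_n$ ranges over them. Forecasters are measurable and do not know $n$. The simple regret is $r_n=\sup\mu-\mu(J_n)$. As in [1], $\mathcal X$ is *explorable* if one forecaster has $\mathbb Er_n\to0$ in every environment.

A *speed* is a function $s(n)\to\infty$ such that $s(n)=O(n)$ and $s(n')\asymp s(n)$ uniformly for $n\le n'\le2n$. Superlinear exponents are already impossible with three arms [1, Corollary 1].

**Definition 2.** The space $\mathcal X$ is *explorable at speed $s$* if one forecaster has the following property. For every nonempty open set $U$ and every $\varepsilon>0$, there is $c>0$ such that $e_n(U,\varepsilon)\le e^{-cs(n)}$ for all large $n$.

Taking $U=\{\mu>\sup\mu-\varepsilon\}$ then gives $\mathbb P\{r_n\ge2\varepsilon\}\le e^{-cs(n)}$ for large $n$. The constants depend on the environment only through one open set of near-optimal arms. In particular, $\mathcal X$ is explorable.

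For a finite family of sets, $L_\delta$ depends only on the finite partition that they generate. For an infinite family, we define $L_\delta$ as the supremum over its finite subfamilies.

### 6.2. A characterization, and its consequences

**Theorem 3 (Attainable speeds).** A compact Hausdorff space is explorable at speed $s$ if and only if its nonempty open sets form a countable union of families $\mathcal U_j$ such that, for each $j$,
$$
L_{e^{-s(n)}}(\mathcal U_j)^2=O\big(n/s(n)\big). \tag{7}
$$

Countable decompositions of this kind go back to Kelley's criterion for the existence of strictly positive measures [10].

**Theorem 4 (The two extreme speeds).**

(a) Every separable space is explorable at speed $n$. A compact Hausdorff space that is explorable at speed $n$ is separable.

(b) For a completely regular space, the following are equivalent: it is explorable; some probability distribution gives positive mass to every nonempty open set; it is explorable at speed $n/\ln^2n$.

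In (b), the role of the distribution follows [1] and [6], and the rate is the reservoir rate of [2, 3]. The converse in (a) and the optimality statements below rest on Theorem 1.

**Theorem 5 (Spaces with a prescribed optimal speed).**

(a) The cube $\{0,1\}^\kappa$ is explorable at speed $n$ if $\kappa\le2^{\aleph_0}$. If $\kappa>2^{\aleph_0}$, it is explorable at speed $s$ exactly when $s(n)=O(n/\ln^2n)$.

(b) Let $\varphi:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded, with $\varphi(t)=O(\ln t)$ and $\varphi(t^2)=O(\varphi(t))$. There is a compact Hausdorff space that is explorable at speed $s$ exactly when $s(n)=O(n/\varphi(n)^2)$.

| Compact Hausdorff space | Speeds in the sense of Definition 2 |
|---|---|
| Separable | $n$ is attained |
| Not separable, with a distribution of full support | $n/\ln^2n$ is attained and $n$ is not; each $n/\varphi(n)^2$ above can be optimal |
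| No distribution of full support | None; the space is not explorable |

### 6.3. Two tools

A *procedure* is a family of forecasters, one for each known budget.

**Lemma 3 (Merging).** Consider countably many procedures, and let $X_{i,N}$ be the output of the $i$-th with budget $N$. There is a forecaster, not knowing $n$, with the following property. For each $i$ and each $n\ge2^{i+4}$, there is a deterministic $N\in[n2^{-i-4},n]$ such that, in all environments and for all $a\in\mathbb R$ and $\varepsilon>0$,
$$
\mathbb P\{\mu(J_n)\le a-\varepsilon\}\le\mathbb P\{\mu(X_{i,N})\le a\}+i\,e^{-N\varepsilon^2/i^2}.
$$

*Proof.* Use epochs of lengths $1,2,4,\dots$, and recommend the output of the last completed epoch. Its length $B$ exceeds $n/4$. In an epoch of length $B$, run procedure $i$ with budget $N_i=B2^{-i-2}$, for every $i$ with $N_i\ge1$.

Then hold a tournament in decreasing order of the indices, starting with the last output as champion. In match $i$, the champion and the $i$-th output are each pulled $N_i$ times, and the larger average wins. The epoch outputs the final champion and uses at most $3\sum_iN_i\le B$ pulls.

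If this champion is $\varepsilon$ worse than the $i$-th output, one of the matches $1,\dots,i$ was won by an arm at least $\varepsilon/i$ worse than its opponent. By Hoeffding's inequality, each match has such an outcome with probability at most $e^{-N_i\varepsilon^2/i^2}$. ∎

The second tool passes from continuous payoffs to their limits. Fix a forecaster. Let $I_t^y$ and $J_n^y$ be its choices when the rewards form the binary word $y$; they are functions of the seed. Let $\rho$ be a mixture, with positive weights, of the laws of these countably many variables. For a Bernoulli environment with measurable mean $g$, put $p_n(g)=\mathbb P_g\{g(J_n)<3/8\}$. Then
$$
p_n(g)=\sum_{y\in\{0,1\}^n}\mathbb E\Big[\mathbf 1_{\{g(J_n^y)<3/8\}}\prod_{t\le n}g(I_t^y)^{y_t}\big(1-g(I_t^y)\big)^{1-y_t}\Big],
$$
and Fatou's lemma gives
$$
p_n(g)\le\liminf_kp_n(g_k)\qquad\text{whenever }g_k\to g\quad\rho\text{-almost everywhere}. \tag{8}
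$$

### 6.4. Proof of Theorem 3

**The condition is necessary.** For each nonempty open $U$, Urysohn's lemma provides a continuous $h_U:\mathcal X\to[0,1]$ such that $F_U=\{h_U=1\}$ is contained in $U$ and has nonempty interior $O_U$. Put $U$ in $\mathcal U_j$ if
$$
e_n(O_U,1/8)\le\exp(-4^{-j}s(n))\qquad\text{for all }n\ge j.
$$
Every $U$ belongs to some $\mathcal U_j$.

Fix $j$, and take $n\ge j$ so large that $\delta=\exp(-4^{-j}s(n))\le1/16$. Take a finite subfamily $\mathcal U'\subseteq\mathcal U_j$. Regard the cells of the partition generated by the sets $F_U$, $U\in\mathcal U'$, as a finite set of arms. The given forecaster induces a forecaster on these cells. We claim that it has $b(F_U)\le\delta$ for $\varepsilon=1/4$ and all $U\in\mathcal U'$.

Let $g$ be constant on cells, with values in $[1/4,1/2]$ and equal to $1/2$ on $F_U$. It is a polynomial in the indicators $\mathbf 1_{F_V}=\lim_kh_V^k$, $V\in\mathcal U'$, and hence a pointwise limit of continuous functions. Truncate these functions to $[1/4,1/2]$ and take their maximum with $h_U^k/2$. This gives continuous $g_k\to g$ that equal $1/2$ on $F_U$. They satisfy $p_n(g_k)\le e_n(O_U,1/8)\le\delta$, and (8) proves the claim.

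Corollary 1, followed by $j$ applications of Lemma 1(a), yields
$$
L_{e^{-s(n)}}(\mathcal U')\le2^j\Big(14+154\sqrt{4^jn/s(n)}\Big).
$$
This bound does not depend on $\mathcal U'$, and (7) follows since $s(n)=O(n)$.

**The condition is sufficient.** We first show that if $L=L_\delta(\mathcal U_j)$ is finite, then one $(L,\delta)$-shortlist serves all the closures $\overline U$, $U\in\mathcal U_j$.

Describe a list by $2^L$ points and their weights. Such descriptions form a compact space, in which $\{\Lambda(\overline U)\ge L^{-2}\}$ is closed. The Radon probability measures that give this set mass at least $1-\delta$ form a weak-* compact set. By the definition of $L$, any finitely many of these compact sets intersect, so they all do.

Now fix $j$ and an integer $k\ge4$. By (7), there is $c\in(0,1]$ such that, for large $N$ and $\delta=e^{-cs(N)}$,
$$
C\,L_\delta(\mathcal U_j)^2\,k^2\ln(1/\delta)\le N .
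$$
Corollary 2 gives a procedure with $e_N(\overline U,1/k)\le e^{-cs(N)}$ for all $U\in\mathcal U_j$ and all large $N$. Merge these procedures over $(j,k)$ by Lemma 3. Since $s$ is a speed, the merged forecaster has $e_n(\overline U,2/k)\le e^{-c's(n)}$ for some $c'>0$ and all large $n$. Finally, every nonempty open set $V$ contains some $\overline U$, and $r_n(V)\le r_n(\overline U)$. ∎

### 6.5. Proofs of Theorem 4 and Theorem 5(a)

*Proof of Theorem 4(a).* If $x_1,x_2,\dots$ is dense, apply Lemma 3 to the procedures that always output $x_i$. Every nonempty open set contains some $x_i$, so the speed is $n$.

Conversely, apply Theorem 3 with $s(n)=n$. For each $j$, there is an integer $L_j$ with $L_\delta(\mathcal U_j)\le L_j$ for all $\delta>0$. By Lemma 1(c), every finite subfamily of $\mathcal U_j$ is met by $2^{L_j}$ points. By compactness of $\mathcal X^{2^{L_j}}$, a single tuple meets the closures of all members of $\mathcal U_j$. The union of these tuples over $j$ is countable and meets the closure of every nonempty open set. Since $\mathcal X$ is regular, this union is dense. ∎

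*Proof of Theorem 4(b).* Suppose that a forecaster explores $\mathcal X$, and consider its measure $\rho$. If a nonempty open set had $\rho$-measure zero, we could choose a continuous $g:\mathcal X\to[0,1]$ with maximum $1$ that vanishes outside it. The Bernoulli environment with mean $g$ would have $r_n=1$ almost surely. Hence $\rho$ has full support.

Next, let $\lambda$ have full support. By Lemma 1(b), for fixed $j$ the open sets with $\lambda(U)\ge1/j$ have an $(L,e^{-u})$-shortlist with $L=O(\ln u)$. Corollary 2 and Lemma 3 then give speed $n/\ln^2n$, exactly as in Section 6.4. Any speed implies explorability. ∎

*Proof of Theorem 5(a).* A product of at most $2^{\aleph_0}$ separable spaces is separable [11, Theorem 2.3.15], which settles the first case. For every $\kappa$, the Haar measure of the cube has full support, so speed $n/\ln^2n$ is attained.

Let $\kappa>2^{\aleph_0}$ and suppose that speed $s$ is attained. Color each pair $a<b$ of coordinates by an index $j$ such that $\{x:x_a=1,\ x_b=0\}\in\mathcal U_j$. The Erdős–Rado theorem [12] states that any coloring, with countably many colors, of the pairs of a set larger than the continuum has an infinite monochromatic subset. One family $\mathcal U_j$ therefore contains the targets of Example 1 for every $d$.

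By (6), $L_{e^{-u}}(\mathcal U_j)$ is at least of order $\ln u$. Condition (7) becomes $s(n)\ln^2s(n)=O(n)$, which implies $s(n)=O(n/\ln^2n)$. ∎

Theorem 5(b) is proved in Appendix A.1.

### 6.6. An additional remark about environment-dependent bounds

One may weaken Definition 2 by allowing the constants to depend on the whole environment, as in [1]. The general guarantee of Theorem 4(b) is still optimal, but separability is no longer necessary for an exponential rate. The proof is in Appendix A.2.

**Proposition 2.**

(a) There is an explorable compact Hausdorff space on which, for every forecaster, some continuous Bernoulli environment has $\mathbb P\{r_n\ge1/16\}\ge\exp(-15n/\ln^2n)$ for infinitely many $n$.

(b) On every cube $\{0,1\}^\kappa$, one forecaster has $\limsup_nn^{-1}\ln\mathbb P\{r_n\ge\varepsilon\}<0$ for every continuous environment and every $\varepsilon>0$.

## Appendix

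### A.1. Proof of Theorem 5(b)

The construction belongs to a known family of nonseparable compact spaces built from "slaloms"; see [13, 14]. We tune its parameters to $\varphi$.

Let $u_i$ be the least integer $u\ge2^i$ with $\varphi(u)\ge i$. For large $u$, put $i(u)=\max\{i:u_i\le u\}$. The assumptions on $\varphi$ give $i(u)\asymp\varphi(u)$. Let $N_i=\lceil32^ie^{u_i}\rceil$ and $Y=\prod_{i\ge1}\mathbb Z/N_i\mathbb Z$.

Let $\mathcal A$ be the compact space of sequences $A=(A_i)$ with $A_i\subset\mathbb Z/N_i\mathbb Z$ and $|A_i|=2^i$. Put $Y_A=\{y:y_i\notin A_i\text{ for all }i\}$. Identify $y\in Y$ with the point $\big(y,(\mathbf 1_{Y_A}(y))_A\big)$ of $Y\times\{0,1\}^{\mathcal A}$, and let $\mathcal X$ be the closure of the set of these points.

**Upper bound.** A basic neighborhood of a point $y\in Y$ imposes finitely many conditions on its coordinates, finitely many conditions $y\notin Y_A$, and finitely many conditions $y\in Y_A$. The first two kinds follow from fixing a long enough prefix. Hence every nonempty open subset of $\mathcal X$ contains a set
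$$
\{y\in Y:\ y\text{ begins with }w,\ \ y_i\notin B_i\text{ for all }i>|w|\},\qquad\text{with }|B_i|\le4^i. \tag{9}
$$
Group the open sets according to the finite word $w$.

Given $w$ and a large $u$, let $k=i(u)$ and $M=4^{k+1}$. Draw independent uniform variables $\zeta_i\in\mathbb Z/N_i\mathbb Z$. For $a=1,\dots,M$, let $y^a$ begin with $w$ and continue with $y^a_i=\zeta_i+a$.

A coordinate $i\le k$ excludes at most $4^i\lceil M/N_i\rceil\le4^i+M8^{-i}$ of these points from (9). Together, these coordinates exclude fewer than $M/2$ points. The probability that some coordinate $i>k$ excludes a point is at most
$$
\sum_{i>k}M4^i/N_i\le\sum_{i>k}2^{-i}e^{-u_i}\le e^{-u}.
$$
The uniform distribution on the $y^a$ is thus a $(2k+2,e^{-u})$-shortlist. Each group has $L_{e^{-u}}=O(\varphi(u))$, and Theorem 3 gives all speeds $s=O(n/\varphi(n)^2)$.

**Lower bound.** Let $U_A\subset\mathcal X$ be the nonempty open set on which the coordinate indexed by $A$ equals $1$. Since $Y_A$ is closed in $Y$, all points of $U_A$ have their first component in $Y_A$.

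Suppose that speed $s$ is attained, and take the families of Theorem 3. By Baire's theorem, for some $j$ the set $\{A:U_A\in\mathcal U_j\}$ is dense in a cylinder of $\mathcal A$. For every large $i$, each $2^i$-element subset of $\mathbb Z/N_i\mathbb Z$ therefore occurs as $A_i$ for some $U_A\in\mathcal U_j$.

Choose one target for each such subset. No $2^i$ points meet all these targets, and their number is at most $N_i^{2^i}<\exp(u_i^3)$ for large $i$. By Lemma 1(c), $L_{e^{-u}}(\mathcal U_j)>i(u^{1/3})\asymp\varphi(u)$ for large $u$.

Condition (7) now gives $s(n)\varphi(s(n))^2=O(n)$. For those $n$ with $s(n)\ge\sqrt n$, this implies $s(n)=O(n/\varphi(n)^2)$. For the other $n$, the same bound holds because $\varphi(n)=O(\ln n)$. ∎

### A.2. Proof of Proposition 2

**(a)** This is a version of the lower bound of [3] for a fixed continuous environment. Let $\mathcal X$ be the Stone space of the Lebesgue measure algebra of $[0,1]$, with its canonical Radon measure $\lambda$. We use the following classical facts [15]. The measure $\lambda$ has full support, so $\mathcal X$ is explorable. There are finite clopen partitions into sets of arbitrarily small measure. Null sets are nowhere dense. Every bounded Borel function agrees almost everywhere with a continuous function.

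Fix a forecaster, and consider the Radon measure that agrees with its measure $\rho$ on continuous functions. Its singular part with respect to $\lambda$ vanishes on some nonempty clopen set $W$. Let $\mathcal G$ be the set of continuous $g:\mathcal X\to[1/4,1/2]$ that equal $1/4$ outside $W$. It is complete for the $L^1(\lambda)$ distance. Convergence in $\mathcal G$ implies convergence in $L^1(\rho)$, so $p_n$ is lower semicontinuous on $\mathcal G$ by (8).

The set $\{g\in\mathcal G:\max g>7/16\}$ is nonempty and open, and on it $p_n(g)\le\mathbb P_g\{r_n\ge1/16\}$. Suppose that the claim fails. Baire's theorem then gives an integer $n_0$ and a ball of $\mathcal G$ on which
$$
p_n(g)\le\exp(-15n/\ln^2n)\qquad\text{for all }n\ge n_0 .
$$
We may assume that its center $g_0$ is locally constant. Denote its radius by $\gamma$.

Fix a large $n$ and put $L=\lfloor\frac12\log_2n\rfloor$, so that $L^{-2}<\gamma$. Take as arms the cells of a clopen partition on which $g_0$ is constant, each of measure at most $\eta$. Remark 1, with $U=\emptyset$, $\varepsilon=1/4$ and $g=g_0$, gives a random $\mu\in\mathcal G$ with $\mathbb E_k\sqrt{p_n(\mu)}\ge e^{-\Gamma}$.

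The function $\mu$ differs from $g_0$ only on the cells with $k_x\ne0$. Their total measure has mean $L^{-2}$ and variance at most $\eta$. Thus $\mu$ lies in the ball with probability tending to $1$ as $\eta\to0$. It follows that
$$
\frac{15n}{\ln^2n}\le2\Gamma\le\frac{15n}{2L^2}+6\sqrt n\ln L=\big(30\ln^22+o(1)\big)\frac n{\ln^2n}.
$$
This is false for large $n$, since $30\ln^22<15$.

**(b)** For each $\eta>0$, a continuous $\mu$ is uniformly within $\eta$ of a function $g$ of finitely many coordinates, say $r\ge1$ of them. By Lemma 3, it suffices to give, for each $r$ and each rational $\eta>0$, a procedure whose regret in such environments exceeds $6\eta$ with exponentially small probability.

With budget $N$, let $D=\lceil\exp(N\eta^216^{-r}/(2r))\rceil$. Draw $h:\kappa\to\mathbb Z/D\mathbb Z$ from the Haar measure. It is injective on the $r$ relevant coordinates, except with probability at most $r^2/D$. Pull the arms $z\circ h$ for $N$ independent uniform $z\in\{0,1\}^D$.

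For each subcube of $\{0,1\}^D$ of codimension $q\le2r$, estimate the average of $\mu(z\circ h)$ over it by $2^q/N$ times the total reward collected in it. By Hoeffding's inequality, all these estimates are accurate within $\eta$, except with probability at most $2(2D+1)^{2r}\exp(-2N\eta^216^{-r})$. This is exponentially small.

Score each subcube of codimension at most $r$ by the smallest estimate among the subcubes that it contains. When the estimates are accurate, this score is within $2\eta$ of the minimum of $g(z\circ h)$ on the subcube, because $g(z\circ h)$ depends on at most $r$ coordinates of $z$. When $h$ is injective on the relevant coordinates, this minimum equals $\max g$ for one of the scored subcubes. Recommending $z\circ h$, for any $z$ in a subcube of highest score, then gives regret at most $6\eta$. ∎
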